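# Learning against Lipschitz Deviations with Ridge-Regularized Gradients: The Dimension-Free Minimax Φ-Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Φ-regret* compares an online learner with the best transformation of its own actions from a class Φ. Polynomial rates are known for classes with few parameters and for deviations generated by a potential. We study the class of *all* $\gamma$-Lipschitz self-maps of a convex set, which is nonparametric and contains rotations. For every $\gamma\in[0,1]$, we show that the *dimension-free minimax regret* in Euclidean geometry is, up to universal constants,
$$\Big(1-\gamma+\frac1{\log^2T}\Big)\,T^{\frac12+\frac{\arcsin\gamma}{\pi}} .$$
The upper bound is attained by a deterministic algorithm, MR-OGD, which spreads a ridge regularizer over all past iterates and uses one projection per round. The lower bound holds for randomized learners, oblivious adversaries, and affine deviations. In particular, the minimax *linear swap regret* on the Euclidean ball of dimension $d\ge T$ is $\Theta(T/\log^2T)$. Thus $\exp(\Theta(\epsilon^{-1/2}))$ rounds are necessary and sufficient for average regret $\epsilon$ in all dimensions.

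## 1 Introduction

An online learner is usually compared with the best fixed action. A stronger requirement is that it could not have gained by replacing each action $x_t$ with $\phi(x_t)$, for any $\phi$ in a class Φ. This is Φ-regret (Greenwald and Jafari, 2003; Stoltz and Lugosi, 2007). When all players of a game control it, their empirical play approaches the corresponding notion of correlated equilibrium. Determining which classes can be handled efficiently is a central open question in the area (Daskalakis et al., 2025; Cai et al., 2025).

The available methods have three different limitations.

(*i*) Algorithms for affine or low-degree deviations pay polynomially for the number of parameters. Anagnostides et al. (2026) obtain the optimal linear swap regret for horizons much larger than the dimension, and leave the high-dimensional regime for future work.

(*ii*) Online gradient descent (OGD) has dimension-free regret against proximal maps (Cai et al., 2025). However, it can suffer linear regret when the displacement $x-\phi(x)$ has nonzero circulation (Soleymani et al., 2026).

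(*iii*) Swap-regret reductions cover every deviation, but need exponentially many rounds in $1/\epsilon$ (Dagan et al., 2024; Peng and Rubinstein, 2024).

These results leave a basic case unresolved. *What regret is achievable when the deviations are only required to be Lipschitz?* To our knowledge, no dimension-free polynomial rate was known for any fixed positive Lipschitz constant, even for affine maps.

Our approach comes from constrained reinforcement learning. Montenegro et al. (2025) prove last-iterate convergence of a primal-dual method by placing a *ridge regularizer on the player whose payoff is linear*. The ridge dissipates a potential along dynamics that could otherwise cycle, and costs a bias proportional to its coefficient. An online learner also has linear payoffs, and cycling is what a rotating deviation exploits. We therefore start from their dual update and add a ridge at every time lag. The energy dissipated by these ridges depends only on distances between iterates. A $\gamma$-Lipschitz map multiplies it by at most $\gamma^2$, however many parameters the map has.

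**Original Contribution.** We determine the dimension-free minimax regret for every Lipschitz constant $\gamma\le1$.

- In Section 3, we introduce MR-OGD. With power-law weights, its regret is at most $8T^{1/2+\arcsin(\gamma)/\pi}$. With tapered weights, it also attains the optimal dependence on $1-\gamma$, including $O(T/\log^2T)$ for nonexpansive deviations.
- In Sections 4.1 and 4.2, we prove a matching lower bound for all learners. We also show that no deterministic learner has dimension-free sublinear regret when $\gamma>1$.
- In Section 4.3, we determine the linear swap regret of the Euclidean ball up to constants when $d\ge T$, and up to a factor $\log^2d$ otherwise.

Section 5 compares these results with earlier work. Appendix A contains the construction of the tapered weights.

## 2 Preliminaries

**Notation.** We work in a real Hilbert space, for example $\mathbb R^d$. The projection onto a closed convex set $\mathcal X$ is $\Pi_{\mathcal X}$, and matrix norms are operator norms. For a summable sequence $(a_t)_{t\in\mathbb Z}$, we write $\hat a(z)=\sum_ta_tz^t$. An integral without limits is over $|z|=1$ with the uniform probability measure, so that $\int\|\hat a\|^2=\sum_t\|a_t\|^2$. The letters $c,C$ denote positive universal constants that may change between occurrences.

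**Online Protocol.** The action set $\mathcal X$ is closed and convex, contains $0$, and lies in the unit ball. In round $t=1,\dots,T$, the learner selects $x_t\in\mathcal X$ and then observes $g_t$ with $\|g_t\|\le1$. We assume $T\ge3$. The regret against $\phi:\mathcal X\to\mathcal X$ is
$$\mathrm{Reg}_T(\phi):=\sum_{t=1}^T\langle g_t,\,x_t-\phi(x_t)\rangle .$$
For actions of norm at most $D$ and loss vectors of norm at most $G$, all bounds are multiplied by $GD$. Upper bounds extend to convex losses by taking $g_t$ to be a subgradient at $x_t$.

**Lipschitz Deviations.** Let $\Phi_\gamma$ be the set of all $\gamma$-Lipschitz maps from $\mathcal X$ to itself. The class $\Phi_0$ gives external regret. For $\gamma>0$, it contains every map $\Pi_{\mathcal X}(Ax+b)$ with $\|A\|\le\gamma$, and every $\gamma$-Lipschitz neural network followed by a projection.

**Minimax Regret.** The dimension-free minimax regret is
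$$\mathfrak R_T(\gamma):=\sup_{\mathcal X}\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\sup_{\phi\in\Phi_\gamma}\mathrm{Reg}_T(\phi),$$
where $\mathcal X$ may have any dimension. The learner knows $\gamma$ and $T$, and may randomize. For $\gamma\in[0,1]$, we define
$$\alpha:=\frac2\pi\arccos\gamma\in[0,1],\qquad \Psi_T(\gamma):=\Big(\alpha+\frac1{\log T}\Big)^2T^{1-\alpha/2}.$$
Note that $1-\alpha/2=1/2+\arcsin(\gamma)/\pi$. Since $1-\gamma=2\sin^2(\pi\alpha/4)$, we also have
$$\alpha^2\le1-\gamma\le\pi^2\alpha^2/8. \tag{1}$$
Hence $\Psi_T(\gamma)$ agrees with the rate in the abstract up to universal constants.

## 3 Regret Guarantees of MR-OGD

This section defines the algorithm (Section 3.1) and two conditions on its weights (Section 3.2). We then prove a general regret bound (Section 3.3) and give weights that satisfy the conditions (Section 3.4).

### 3.1 Multi-Ridge Regularization Approach

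Fix $\omega>0$ and weights $w_k\ge0$, $k\ge1$, with $W:=\sum_kw_k<\infty$. *Multi-Ridge Online Gradient Descent* (MR-OGD) sets $x_t=0$ for $t\le1$ and updates
$$
\begin{aligned}
x_{t+1}&=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle g_t,x\rangle+\frac\omega2\|x\|^2+\sum_{k\ge1}\frac{w_k}2\|x-x_{t+1-k}\|^2\Big\}\\
&=\Pi_{\mathcal X}\Big(\frac{\sum_{k\ge1}w_kx_{t+1-k}-g_t}{\omega+W}\Big).
\end{aligned}\tag{2}
$$
Round $t$ requires one projection and $O(t)$ vector operations. If only $w_1$ is nonzero, then (2) reads $x_{t+1}=\Pi_{\mathcal X}(x_t-\zeta(g_t+\omega x_t))$ with $\zeta=1/(\omega+w_1)$. This is the dual update of Montenegro et al. (2025).

The regularizer defines an operator on sequences, its symbol, and an energy:
$$(\mathcal Ka)_t:=\omega a_t+\sum_kw_k(a_t-a_{t-k}),\qquad K(z):=\omega+\sum_kw_k(1-z^k),$$
$$\mathcal E(a):=\omega\sum_t\|a_t\|^2+\frac12\sum_kw_k\sum_t\|a_t-a_{t-k}\|^2=\int\operatorname{Re}K\,\|\hat a\|^2. \tag{3}$$
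The last equality follows from Parseval's identity and $|1-z^k|^2=2\operatorname{Re}(1-z^k)$. On the closed unit disc, $\operatorname{Re}K\ge\omega>0$.

The bias of the regularization is measured by
$$M:=\omega T+\sum_kw_k\min\{k,T\}\ \le\ 2T\,K(1-1/T). \tag{4}$$
The inequality holds because $1-(1-1/T)^k\ge1-e^{-k/T}\ge\frac12\min\{k/T,1\}$.

### 3.2 Conditions on the Weights

Both conditions concern only the parameters of the algorithm.

**Condition 3.1 (Approximate Sector Bound).** There is $\kappa\ge0$ such that, on $|z|=1$,
$$\gamma^2|K|^2-(\operatorname{Re}K)^2\le\kappa\,(1+|K|^2)\operatorname{Re}K .$$

For $\kappa=0$, this says that $|\arg K|\le\arccos\gamma$. OGD fails this requirement for every $\gamma>0$, because its symbol $w_1(1-z)$ has phase approaching $\pm\pi/2$ as $z\to1$. A single ridge corrects the phase only where $|1-z|$ is of order $\omega/w_1$ or smaller. The other lags supply damping at the remaining frequencies.

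**Condition 3.2 (Stability).** There is $\eta>0$ such that $|1-z|\le\eta|K(z)|$ on $|z|=1$.

The parameter $\eta$ plays the role of a learning rate.

### 3.3 Regret Analysis

For the analysis, we set $g_t=0$ for $t>T$ and continue (2) indefinitely. Let $y:=\mathcal Kx$.

**Lemma 3.1 (Properties of the Iterates).** *The following statements hold.*

*(i) $\langle g_t+y_{t+1},x_{t+1}-u\rangle\le0$ for all $u\in\mathcal X$ and $t\ge1$.*

*(ii) $y_t=0$ unless $2\le t\le T+1$, and $\sum_t\|y_t\|^2\le T$.*

*(iii) If a scalar or vector sequence $a$ vanishes for $t\le1$, then $\|\sum_{t=2}^{T+1}(\mathcal Ka)_t\|\le M\max_{t\le T+1}\|a_t\|$.*

*(iv) $\sum_t\|x_t\|^2\le\sum_t\|x_t\|\le M/\omega$.*

*Proof.* Statement (i) is the optimality condition of (2).

For (ii), the point $\bar x=\sum_kw_kx_{t+1-k}/(\omega+W)$ is a convex combination of $0$ and earlier iterates, so it belongs to $\mathcal X$. We have $y_{t+1}=(\omega+W)(x_{t+1}-\bar x)$. Since the projection is nonexpansive and fixes $\bar x$, it follows that $\|y_{t+1}\|\le\|g_t\|$.

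For (iii), the sum $\sum_{t=2}^{T+1}(a_t-a_{t-k})$ telescopes to the sum of the last $\min\{k,T\}$ terms among $a_2,\dots,a_{T+1}$.

For (iv), take $a_t=\|x_t\|\le1$. For $t>T+1$, the identity $y_t=0$ and the triangle inequality give $(\mathcal Ka)_t\le0$. Telescoping as above, for every $N>T+1$ we obtain
$$\omega\sum_{t\le N}a_t\le\sum_{t\le N}(\mathcal Ka)_t\le\sum_{t\le T+1}(\mathcal Ka)_t\le M.\qquad\square$$

**Theorem 3.2 (Regret for General Weights).** *Let $\gamma\in[0,1]$. Under Conditions 3.1 and 3.2, for every loss sequence and every $\phi\in\Phi_\gamma$,*
$$\mathrm{Reg}_T(\phi)\le M+2\eta T+\frac\kappa2\Big(T+\frac M\omega\Big).$$

*Proof.* Let $v(x):=x-\phi(x)$, which is $2$-Lipschitz. By Lemma 3.1(iv), the sequence $x$ is summable, and $\hat y=K\hat x$.

**Part I: stability.** By Condition 3.2 and Lemma 3.1(ii),
$$\sum_t\|x_{t+1}-x_t\|^2=\int|1-z|^2\|\hat x\|^2\le\eta^2\sum_t\|y_t\|^2\le\eta^2T .$$
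The Cauchy–Schwarz inequality then gives $\sum_{t\le T}\langle g_t,v(x_t)-v(x_{t+1})\rangle\le2\eta T$. Applying Lemma 3.1(i) with $u=\phi(x_{t+1})$, we obtain
$$\mathrm{Reg}_T(\phi)\le2\eta T-\sum_t\langle y_t,v(x_t)\rangle. \tag{5}$$

**Part II: bias and dissipation.** Put $f_t:=\phi(x_t)-\phi(0)$. By (3), $\sum_t\langle y_t,x_t\rangle=\mathcal E(x)$. By Lemma 3.1(iii), $\langle\sum_ty_t,\phi(0)\rangle\le M$. Therefore
$$-\sum_t\langle y_t,v(x_t)\rangle\le M-\mathcal E(x)+\sum_t\langle y_t,f_t\rangle. \tag{6}$$

**Part III: the gain of the deviation.** For all $s,t$, we have $\|f_t\|\le\gamma\|x_t\|$ and $\|f_t-f_s\|\le\gamma\|x_t-x_s\|$. Thus $f$ is summable, and (3) gives $\mathcal E(f)\le\gamma^2\mathcal E(x)$. Let $\mathcal Q:=\int|K|^2(\operatorname{Re}K)^{-1}\|\hat x\|^2$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\sum_t\langle y_t,f_t\rangle\le\int|K|\,\|\hat x\|\,\|\hat f\|\le\sqrt{\mathcal Q\,\mathcal E(f)}\le\frac{\gamma^2\mathcal Q+\mathcal E(x)}2 .$$
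Using Condition 3.1 and Lemma 3.1, we conclude that
$$\sum_t\langle y_t,f_t\rangle-\mathcal E(x)\le\frac12\int\frac{\gamma^2|K|^2-(\operatorname{Re}K)^2}{\operatorname{Re}K}\|\hat x\|^2\le\frac\kappa2\sum_t\big(\|x_t\|^2+\|y_t\|^2\big)\le\frac\kappa2\Big(\frac M\omega+T\Big).$$
Combining this with (5) and (6) proves the claim. $\square$

The bound holds for each loss sequence, so it also covers adaptive adversaries. No covering of $\Phi_\gamma$ is needed, which is why the dimension does not appear.

### 3.4 Power-Law and Tapered Variants of MR-OGD

**Theorem 3.3 (Power-Law Weights).** *Let $\gamma\in[0,1)$, $\omega=T^{-\alpha/2}$, and $w_k=T^{\alpha/2}\big|\binom\alpha k\big|$. Then*
$$\sup_{\phi\in\Phi_\gamma}\mathrm{Reg}_T(\phi)\le8\,T^{\frac12+\frac{\arcsin\gamma}\pi}.$$

*Proof.* For $\alpha\in(0,1]$, the binomial series gives $(1-z)^\alpha=\sum_{k\ge1}|\binom\alpha k|(1-z^k)$. Thus
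$$K(z)=T^{-\alpha/2}+T^{\alpha/2}(1-z)^\alpha .$$
Both terms lie in the convex cone $|\arg|\le\pi\alpha/2=\arccos\gamma$, so Condition 3.1 holds with $\kappa=0$. Moreover, $|K|\ge T^{\alpha/2}|1-z|^\alpha\ge T^{\alpha/2}|1-z|/2$, so we can take $\eta=2T^{-\alpha/2}$. Finally, (4) gives $M\le4T^{1-\alpha/2}$. The result follows from Theorem 3.2. $\square$

**Remark 3.1 (Convex proximal maps).** The same iterates have regret at most $12T^{1-\alpha/2}$ against the proximal map of every proper closed convex function with domain in $\mathcal X$. In this case $v=\nabla e$, where the Moreau envelope $e$ is convex and $2$-Lipschitz on $\mathcal X$. With $a_t=e(x_t)-e(0)$, convexity gives $\langle y_t,v(x_t)\rangle\ge(\mathcal Ka)_t$. Then (5) and Lemma 3.1(iii) bound the regret by $2\eta T+2M$.

The bound of Theorem 3.3 becomes linear as $\gamma\to1$. To improve it, we use the slack in Condition 3.1, which permits a larger phase wherever $|K|$ is very small or very large.

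**Theorem 3.4 (Tapered Weights).** *For every $\gamma\in[0,1]$ and $T\ge3$, there are explicit weights, depending only on $\gamma$ and $T$, for which*
$$\sup_{\phi\in\Phi_\gamma}\mathrm{Reg}_T(\phi)\le C\,\Psi_T(\gamma).$$

The proof is in Appendix A. It modifies the power-law symbol at both ends of the frequency range, and we have not optimized the resulting constant.

These bounds apply directly to games in which each player's loss is convex in its own action, with subgradients of norm at most one. If all players run MR-OGD, the uniform distribution over the $T$ action profiles leaves no player a gain above $\epsilon$ from any deviation in $\Phi_\gamma$. For $\gamma<1$, it suffices that $T\ge(8/\epsilon)^{\pi/\arccos\gamma}$. For $\gamma=1$, it suffices that $T\ge\exp(C/\sqrt\epsilon)$.

## 4 Minimax Optimality of MR-OGD

We first construct the hard loss vectors (Section 4.1). We then derive the matching lower bound (Section 4.2) and its consequences for linear swap regret (Section 4.3).

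### 4.1 Long-Memory Loss Sequences

We need loss vectors with a large sum, together with a deviation against which the learner gains nothing from predicting them.

**Lemma 4.1 (Hard Sequence).** *Let $\gamma\in[0,1)$ and $1\le n\le d$. There are linearly independent unit vectors $u_1,\dots,u_n\in\mathbb R^d$ and a matrix $V\in\mathbb R^{d\times d}$ such that:*

*(i) $\|I-V\|\le\gamma$;*

*(ii) $\langle V^\top u_t,u_s\rangle=0$ for $s<t$, and $\langle V^\top u_t,u_t\rangle=1-\gamma^2$;*

*(iii) $\|\sum_tu_t\|\ge n^{1-\alpha/2}/\sqrt2$.*

*Proof.* It suffices to treat $d=n$, since $V$ can be extended by the identity. Let $\beta=1-\alpha\in[0,1)$ and $\theta=\pi\beta/2=\arcsin\gamma$. Write $(1-z)^{-\beta}=\sum_{k\ge0}h_kz^k$. Define the $n\times n$ matrix $H$ by $H_{ts}=h_{s-t}$ for $s\ge t$, and $H_{ts}=0$ otherwise. For $\xi\in\mathbb C^n$,
$$\xi^*H\xi=\lim_{\rho\uparrow1}\int(1-\rho z)^{-\beta}\Big|\sum_t\xi_tz^{-t}\Big|^2 .$$
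The function $(1-\rho z)^{-\beta}$ has phase in $[-\theta,\theta]$ and real part at least $2^{-\beta}\cos\theta>0$. Hence $P:=(H+H^\top)/2$ is positive definite, and
$$|\xi^*(H-P)\xi|\le\tan\theta\cdot\xi^*P\xi .$$
It follows that the skew-symmetric matrix $J:=P^{-1/2}(H-P)P^{-1/2}$ satisfies $\|J\|\le\tan\theta$.

Let $u_t$ be the $t$-th column of $P^{1/2}$, and set
$$V:=\cos^2\theta\,(I+J)=\cos^2\theta\,P^{-1/2}HP^{-1/2}.$$
Then $\|u_t\|^2=P_{tt}=1$ and $\langle u_t,Vu_s\rangle=(1-\gamma^2)H_{ts}$, which proves (ii). Since $J$ is skew-symmetric,
$$\|I-V\|^2=\sin^4\theta+\cos^4\theta\,\|J\|^2\le\sin^2\theta=\gamma^2,$$
which proves (i).

Finally, $\|\sum_tu_t\|^2=\sum_{k<n}(n-k)h_k$ is the coefficient of $z^{n-1}$ in $(1-z)^{-\beta-2}$. By Bernoulli's inequality, this coefficient satisfies
$$n\prod_{j=2}^n\Big(1+\frac\beta j\Big)\ge n\prod_{j=2}^n\Big(1+\frac1j\Big)^\beta=n\Big(\frac{n+1}2\Big)^\beta\ge\frac{n^{2-\alpha}}2.\qquad\square$$

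We hide these vectors with a Haar-distributed orthogonal matrix $Q\in O(d)$. Define
$$b:=(1-\gamma)\frac{\sum_tu_t}{\|\sum_tu_t\|},\qquad\phi_Q(x):=Q(I-V)Q^\top x-Qb .$$
By Lemma 4.1(i), $\phi_Q$ is a $\gamma$-Lipschitz affine self-map of the unit ball. Moreover,
$$\langle Qu_t,\,x-\phi_Q(x)\rangle=\langle u_t,b\rangle+\langle QV^\top u_t,\,x\rangle. \tag{7}$$

### 4.2 Lower Bound Analysis

**Theorem 4.2 (Lower Bound).** *Let $\gamma\in[0,1)$, and let $\mathcal X$ be the unit ball of $\mathbb R^d$ with $d\ge T$. For every randomized learner, there are a fixed loss sequence and a fixed affine $\phi\in\Phi_\gamma$ such that*
$$\mathbb E\,\mathrm{Reg}_T(\phi)\ge\frac{1-\gamma}{\sqrt2}\,T^{\frac12+\frac{\arcsin\gamma}\pi}.$$

*Proof.* Apply Lemma 4.1 with $n=T$, and set $g_t=Qu_t$. Let $R_t$ be the reflection that fixes $\operatorname{span}\{u_1,\dots,u_{t-1}\}$ and negates its orthogonal complement.

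Replacing $Q$ by $QR_t$ preserves the law of $Q$. It also preserves $g_1,\dots,g_{t-1}$, and hence $x_t$ for each value of the learner's random seed. By Lemma 4.1(ii), it negates $QV^\top u_t$. Therefore $\mathbb E\langle QV^\top u_t,x_t\rangle=0$, and (7) gives
$$\mathbb E\,\mathrm{Reg}_T(\phi_Q)=(1-\gamma)\Big\|\sum_tu_t\Big\| .$$
Some fixed $Q$ attains at least this average. Lemma 4.1(iii) completes the proof. $\square$

Since $\phi_Q$ is affine, the bound also applies to learners that play distributions: replace each distribution by its mean.

**Theorem 4.3 (Minimax Regret).** *For every $\gamma\in[0,1]$ and $T\ge3$,*
$$\frac1{10}\Psi_T(\gamma)\le\mathfrak R_T(\gamma)\le C\,\Psi_T(\gamma).$$
*The lower bound holds on every Euclidean unit ball of dimension $d\ge T$, using only affine deviations.*

*Proof.* The upper bound is Theorem 3.4. For the lower bound, let $\alpha'=\max\{\alpha,1/\log T\}\in(0,1]$ and $\gamma'=\cos(\pi\alpha'/2)\le\gamma$. Since $\Phi_{\gamma'}\subseteq\Phi_\gamma$, Theorem 4.2 and (1) give
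$$\mathfrak R_T(\gamma)\ge\frac{\alpha'^2\,T^{1-\alpha'/2}}{\sqrt2}\ge\frac{\Psi_T(\gamma)}{4\sqrt{2e}}\ge\frac{\Psi_T(\gamma)}{10}.\qquad\square$$

Thus, in the dimension-free setting, arbitrary $\gamma$-Lipschitz deviations are no harder than affine ones. Table 1 lists some cases.

| | $\gamma=0$ | $\gamma=1/2$ | fixed $\gamma<1$ | $\gamma=1$ |
|---|---|---|---|---|
| Minimax regret | $T^{1/2}$ | $T^{2/3}$ | $T^{1/2+\arcsin(\gamma)/\pi}$ | $T/\log^2T$ |
| Rounds for average regret $\epsilon$ | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-\pi/\arccos\gamma}$ | $\exp(\Theta(\epsilon^{-1/2}))$ |

*Table 1: Tight orders implied by Theorem 4.3.*

For deterministic learners, the range $\gamma\le1$ cannot be extended.

**Proposition 4.4 (Expansive Deviations).** *Let $\gamma>1$, and let $\mathcal X$ be the unit ball of an infinite-dimensional Hilbert space. There is $c_\gamma>0$ such that every deterministic learner has worst-case $\Phi_\gamma$-regret at least $c_\gamma T$.*

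*Proof.* By Benyamini and Sternfeld (1983), there is a Lipschitz map $f:\mathcal X\to\mathcal X$ with $\Delta:=\inf_x\|x-f(x)\|>0$. For sufficiently small $\tau>0$, the map $\phi=(1-\tau)\mathrm{id}+\tau f$ belongs to $\Phi_\gamma$. Choosing $g_t$ as the unit vector along $x_t-f(x_t)$ gives regret at least $\tau\Delta T$. $\square$

### 4.3 Linear Swap Regret on the Euclidean Ball

Let $\mathfrak L_{T,d}$ be the minimax regret against all affine self-maps of the unit ball of $\mathbb R^d$.

**Theorem 4.5 (Linear Swap Regret).** *If $d\ge T\ge3$, then $\mathfrak L_{T,d}=\Theta(T/\log^2T)$. If $T\ge d\ge6$, then*
$$c\,\frac{\sqrt{dT}}{\log^2d}\le\mathfrak L_{T,d}\le C\sqrt{dT}.$$

*Proof.* If $x\mapsto Ax+p$ preserves the ball, then $2\|Ax\|\le\|Ax+p\|+\|-Ax+p\|\le2$ on the ball. The map is therefore nonexpansive, and the first claim follows from Theorem 4.3.

The upper bound $C\sqrt{dT}$ is known. Anagnostides et al. (2026) guarantee regret at most $4\sqrt{2T}\max\|(A,p)\|_F$ for actions and losses in the unit ball, and here $\|(A,p)\|_F^2\le d+1$. It remains to prove the lower bound for $T\ge d$.

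**Part I: noisy blocks.** The von Mises–Fisher law on the unit sphere of $\mathbb R^k$, with unit direction $u$ and concentration $\lambda$, has density proportional to $e^{\lambda\langle u,\cdot\rangle}$. Its mean is $a_k(\lambda)u$, where $a_k=I_{k/2}/I_{k/2-1}$ is a ratio of modified Bessel functions (Mardia and Jupp, 2000). The recurrence $1/a_k=k/\lambda+a_{k+2}$ and the bound $0\le a_{k+2}\le1$ give
$$\lambda/(k+\lambda)\le a_k(\lambda)\le\lambda/k. \tag{8}$$

Apply Lemma 4.1 with $n=\lfloor d/2\rfloor$ and with $\gamma$ chosen so that $\alpha=1/\log n$. Use $n$ blocks of $N=\lfloor T/n\rfloor$ rounds, and zero losses afterwards. Given $Q$, draw all losses independently. In block $j$, use direction $Qu_j$ and concentration $\lambda=d/(32\sqrt N)$. The mean loss in that block is $aQu_j$, where (8) gives
$$\frac1{33\sqrt N}\le a\le\frac1{32\sqrt N}.$$
By (7), round $t$ of block $j$ contributes expected regret $a\langle u_j,b\rangle+a\,\mathbb E\langle QV^\top u_j,x_t\rangle$.

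**Part II: learning within a block.** Let $\iota\nu$ be the component of $u_j$ orthogonal to $u_1,\dots,u_{j-1}$, with $\iota>0$ and $\|\nu\|=1$. By Lemma 4.1(ii),
$$V^\top u_j=\frac{1-\gamma^2}\iota\,\nu+r,\qquad r\perp u_1,\dots,u_j .$$
Condition on $Qu_1,\dots,Qu_{j-1}$, on the losses before round $t$, and on the learner's seed. The conditional mean of $Qr$ is zero, by the reflection that fixes $u_1,\dots,u_j$.

Let $Z$ be the sum of the losses already observed in block $j$. Before those observations, $Q\nu$ is uniform on the unit sphere of a subspace of dimension $d-j+1\ge d/2$. Their likelihood is proportional to $e^{\lambda\iota\langle Q\nu,Z\rangle}$. By (8), the conditional mean of $Q\nu$ has norm at most $2\lambda\iota\|Z\|/d$. Since $\mathbb E\|Z\|\le Na+\sqrt N\le2\sqrt N$, we obtain
$$\big|\mathbb E\langle QV^\top u_j,x_t\rangle\big|\le(1-\gamma^2)\,\frac{4\lambda\sqrt N}d\le\frac{1-\gamma}4 .$$

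**Part III: summing over rounds.** Lemma 4.1(iii) gives $\|\sum_ju_j\|\ge n/\sqrt{2e}$. Using (1), we conclude that
$$\mathbb E\,\mathrm{Reg}_T(\phi_Q)\ge aNn(1-\gamma)\Big(\frac1{\sqrt{2e}}-\frac14\Big)\ge c\,\frac{n\sqrt N}{\log^2n}\ge c\,\frac{\sqrt{dT}}{\log^2d}.\qquad\square$$

## 5 Related Work

**Parametric and Unrestricted Deviations.** Gordon et al. (2008) reduce Φ-regret minimization to learning over Φ and computing fixed points. Hazan and Kale (2007) show that fixed points are also necessary, and Proposition 4.4 uses their argument. Efficient algorithms for affine and low-degree maps on general convex sets are due to Daskalakis et al. (2025) and Zhang et al. (2025). Anagnostides et al. (2026) prove that $d\sqrt T$ is the optimal linear swap regret in the worst case over convex bodies. Their lower bound uses a non-Euclidean body and $T=\Omega(d^4)$, so it does not overlap with Theorem 4.5.

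The best dimension-free guarantee we know for $\Phi_\gamma$, at any fixed $\gamma>0$, comes from applying the reduction of Dagan et al. (2024) to OGD; see also Peng and Rubinstein (2024). It plays distributions and needs $(1/\epsilon)^{O(1/\epsilon)}$ rounds.

**Deviations Controlled by Gradient Methods.** Ahunbay (2024), Cai et al. (2025), and Soleymani et al. (2026) show that OGD controls deviations whose displacement is a gradient field. These classes are incomparable with $\Phi_\gamma$. They contain some expansive maps, but exclude maps with circulation. Table 2 collects the guarantees.

| Method | Deviations | Regret on the Euclidean ball | Dimension-free |
|---|---|---|---|
| Anagnostides et al. (2026) | affine | $O(\sqrt{dT})$ | no |
| Cai et al. (2025) | proximal | $O(\sqrt T)$ | yes |
| Dagan et al. (2024) | all | $O(T\log\log T/\log T)$ | yes |
| **MR-OGD** | $\Phi_\gamma$, fixed $\gamma<1$ | $O(T^{1/2+\arcsin(\gamma)/\pi})$ | yes |
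| **MR-OGD** | $\Phi_1$, including affine | $O(T/\log^2T)$ | yes |

*Table 2: Φ-regret guarantees. The last two rows are optimal for $d\ge T$.*

**Regularization and Frequency-Domain Tools.** We take from Montenegro et al. (2025) the ridge-regularized update and the exchange of dissipation for bias. A dual ridge also appears in Mahdavi et al. (2012). Balseiro et al. (2022) study online updates that convolve past gradients and bound their external regret. Our power-law weights are those of fractional differencing (Hosking, 1981).

The proof of Theorem 3.2 combines two classical properties of non-symmetric Dirichlet forms, the sector condition and contraction under Lipschitz maps (Ma and Röckner, 1992). It is also related to the multiplier method of Zames and Falb (1968). Lemma 4.1 is inspired by the role of analytic functions with bounded phase in the prediction theory of Helson and Szegő (1960).

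## 6 Conclusion

We determined the dimension-free minimax regret against $\gamma$-Lipschitz deviations, up to universal constants, for all $\gamma\in[0,1]$. Ridge regularization over all time lags attains it, and affine deviations on a ball already force it. The result also settles the high-dimensional linear swap regret of the Euclidean ball.

Several questions remain open. MR-OGD needs to know $\gamma$, and our analysis is specific to Euclidean geometry. A factor $\log^2d$ remains in Theorem 4.5 for long horizons. Finally, we have not determined the optimal rate of randomized learners for $\gamma>1$.

## Appendix A: Omitted Proofs

*Proof of Theorem 3.4.* If $\alpha\ge1/2$, Theorem 3.3 gives regret at most $32\Psi_T(\gamma)$. We therefore assume $\alpha\in[0,1/2]$.

**Part I: the symbol.** Define
$$m(u):=\int_0^ue^{-\alpha t}\,dt,\qquad L:=\log T+64,\qquad\varepsilon:=\frac{e^{-\alpha L/2}}{m(L)^2}.$$
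Thus $m(u)=(1-e^{-\alpha u})/\alpha$, and all formulas at $\alpha=0$ are understood as limits. The inequality $x/(1-e^{-x})\le1+x$ gives $1/m(L)\le\alpha+1/L$. Hence $\varepsilon T\le\Psi_T(\gamma)$, and it suffices to bound the regret by $C\varepsilon T$.

For $s\in\mathbb C\setminus(-\infty,0]$, let $q=\sqrt s$ and use principal branches to define
$$\psi:=2\log(1+\sqrt T\,q)-2\log(1+q),\qquad A:=32+\psi,\qquad B:=L-A,$$
$$R:=e^{\alpha(A-B)/4}\,\frac{m(A)}{m(B)},\qquad F(s):=R^2 .$$
We will take $K(z)=F(1-z)$, extended by continuity to $z=1$.

Since $\operatorname{Re}q>0$, we have $|1+q|\le|1+\sqrt Tq|\le\sqrt T|1+q|$. Thus $0\le\operatorname{Re}\psi\le\log T$, and $\operatorname{Re}A,\operatorname{Re}B\ge32$. If $\operatorname{Im}s\ge0$, then $\arg(1+tq)$ is nondecreasing in $t\ge0$ and lies in $[0,\arg q]$. Hence $0\le\operatorname{Im}\psi\le\arg s$.

For $u=a+i\tau$ with $a\ge32$ and $|\tau|\le\pi$, the formula for $m$ gives
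$$\operatorname{Re}m(u)\ge m(a)\ge ae^{-\alpha a},\qquad\operatorname{Im}m(u)=e^{-\alpha a}\frac{\sin\alpha\tau}\alpha,\qquad|m(u)|\le|u|,\qquad\alpha|m(u)|\le2 .$$
Set $\xi(u):=e^{-\alpha a}/|m(u)|$ and $\chi(u):=e^{-\alpha a}/|m(u)|^2$. Then $\arg m(u)$ has the sign of $\tau$, and
$$\xi(u)\le\tfrac1{32},\qquad|\arg m(u)|\le2|\tau|\,\xi(u),\qquad\xi(u)^2\le\chi(u),\qquad\alpha\,\xi(u)\le2\chi(u). \tag{9}$$
The second bound uses $|\vartheta|\le2|\sin\vartheta|$ for $|\vartheta|\le\pi/2$. Since $\arg F=\alpha\operatorname{Im}\psi+2\arg m(A)-2\arg m(B)$, for $\operatorname{Im}s\ge0$ we obtain
$$0\le\arg F(s)\le\big(\alpha+4\xi(A)+4\xi(B)\big)\arg s\le\tfrac34\arg s. \tag{10}$$

**Part II: the weights are nonnegative.** We use the following representation theorem (Schilling et al., 2012, Theorem 6.2). Suppose $F$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, is nonnegative on $(0,\infty)$, has a finite limit $F(0+)$, and satisfies $\operatorname{Im}F\ge0$ on the upper half-plane. Then
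$$F(s)=F(0+)+b_0s+\int_{(0,\infty)}\frac s{s+t}\,\sigma(dt)$$
for some $b_0\ge0$ and some nonnegative measure $\sigma$ with $\int_{(0,\infty)}(1+t)^{-1}\sigma(dt)<\infty$.

Our function satisfies these hypotheses by Part I. It is bounded on $(0,\infty)$, so $b_0=0$. For $|z|<1$,
$$\frac{1-z}{1-z+t}=\sum_{k\ge1}\frac t{(1+t)^{k+1}}(1-z^k).$$
Therefore $F(1-z)=\omega+\sum_kw_k(1-z^k)$, where
$$\omega=F(0+)>0,\qquad w_k=\int_{(0,\infty)}\frac t{(1+t)^{k+1}}\,\sigma(dt)\ge0,\qquad\sum_kw_k<\infty .$$
The identity extends to $|z|=1$ by continuity. Concretely, $-w_k$ is the $k$-th Taylor coefficient of $F(1-z)$ at $z=0$.

**Part III: Condition 3.1.** Let $s=1-z$ with $|z|=1$. By continuity and conjugation symmetry, we may assume $s\ne0$ and $0\le\arg s\le\pi/2$. Since $A+B=L$,
$$m(L)=m(A)+e^{-\alpha A}m(B). \tag{11}$$
Multiplying by $e^{-\alpha B/2}/(m(B)m(L))$ gives
$$\frac{e^{-\alpha B/2}}{m(B)}=\sqrt\varepsilon\,\big(R+e^{-\alpha(3A+B)/4}\big).$$
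Thus $\chi(B)\le\varepsilon(1+|R|)^2$. Exchanging $A$ and $B$ gives $\chi(A)\le\varepsilon(1+1/|R|)^2$. With $r:=|F|=|R|^2$, it follows that
$$\chi(A)+\chi(B)\le4\varepsilon\,(r+1/r).$$

Let $\delta=\pi\alpha/2$ and $\rho=2\pi(\xi(A)+\xi(B))$. By (10), $0\le\arg F\le\delta+\rho\le3\pi/8$. In particular, $r\le3\operatorname{Re}F$. Using $\gamma=\cos\delta$ and (9),
$$
\begin{aligned}
\gamma^2-\cos^2(\arg F)&\le\sin^2(\delta+\rho)-\sin^2\delta=\sin\rho\,\sin(2\delta+\rho)\\
&\le\rho(\pi\alpha+\rho)\le12\pi^2\big(\chi(A)+\chi(B)\big)\le48\pi^2\varepsilon\,(r+1/r).
\end{aligned}
$$
Multiplying by $r^2$ shows that Condition 3.1 holds with $\kappa=144\pi^2\varepsilon$.

**Part IV: Condition 3.2.** For the same $s$, identity (11) gives
$$\frac1R=\sqrt\varepsilon\;e^{\alpha B/2}\,m(B)\Big(1+\frac{e^{-\alpha A}m(B)}{m(A)}\Big).$$
Since $\alpha\le1/2$ and $\xi(A)\le1$, we obtain
$$1/|R|\le\sqrt\varepsilon\;e^{\operatorname{Re}B/4}\,|B|\,(1+|B|).$$
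Let $\ell=\log(1+1/|q|)$. From $|1+\sqrt Tq|\ge\sqrt T|q|$, we get $\operatorname{Re}B\le32+2\ell$ and $|B|\le34+2\ell$. Hence $e^{\operatorname{Re}B/4}\le Ce^{\ell/2}$ and $|B|(1+|B|)\le Ce^{\ell/2}$. As $|q|\le\sqrt2$,
$$|q|/|R|\le C\sqrt\varepsilon\,|q|\,e^\ell=C\sqrt\varepsilon\,(1+|q|)\le C\sqrt\varepsilon .$$
Squaring shows that Condition 3.2 holds with $\eta=C\varepsilon$.

**Part V: rate computation.** For real $s\in(0,1/T]$, we have $A\in[32,34]$ and
$$F(s)=\varepsilon\,e^{\alpha A}\,m(A)^2\,\big(m(L)/m(B)\big)^2 .$$
Here $1\le m(A)\le34$. Since $m$ is increasing and concave with $m(0)=0$, we also have $1\le m(L)/m(B)\le L/B\le3$. Thus $\varepsilon\le F(s)\le C\varepsilon$ on this interval. It follows that $\omega\ge\varepsilon$ and, by (4), that $M\le C\varepsilon T$. Theorem 3.2 now gives
$$\mathrm{Reg}_T(\phi)\le M+2\eta T+\frac\kappa2\Big(T+\frac M\omega\Big)\le C\varepsilon T\le C\,\Psi_T(\gamma).\qquad\square$$

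## References

- Ahunbay, M.Ş., 2024. First-order (coarse) correlated equilibria in non-concave games. arXiv preprint.
- Anagnostides, I., Farina, G., Fishelson, M., Luo, H., Schneider, J., 2026. Swap regret minimization through response-based approachability. arXiv:2602.06264.
- Balseiro, S.R., Lu, H., Mirrokni, V., Sivan, B., 2022. Analysis of dual-based PID controllers through convolutional mirror descent. arXiv preprint.
- Benyamini, Y., Sternfeld, Y., 1983. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proceedings of the AMS* 88.
- Cai, Y., Daskalakis, C., Luo, H., Wei, C.-Y., Zheng, W., 2025. Proximal regret and proximal correlated equilibria: A new tractable solution concept for online learning and games. arXiv:2511.01852.
- Dagan, Y., Daskalakis, C., Fishelson, M., Golowich, N., 2024. From external to swap regret 2.0. STOC. arXiv:2310.19786.
- Daskalakis, C., Farina, G., Fishelson, M., Pipis, C., Schneider, J., 2025. Efficient learning and computation of linear correlated equilibrium in general convex games. STOC.
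- Gordon, G.J., Greenwald, A., Marks, C., 2008. No-regret learning in convex games. ICML.
- Greenwald, A., Jafari, A., 2003. A general class of no-regret learning algorithms and game-theoretic equilibria. COLT.
- Hazan, E., Kale, S., 2007. Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. NIPS.
- Helson, H., Szegő, G., 1960. A problem in prediction theory. *Annali di Matematica Pura ed Applicata* 51.
- Hosking, J.R.M., 1981. Fractional differencing. *Biometrika* 68.
- Ma, Z.-M., Röckner, M., 1992. *Introduction to the Theory of (Non-Symmetric) Dirichlet Forms*. Springer.
- Mahdavi, M., Jin, R., Yang, T., 2012. Trading regret for efficiency: Online convex optimization with long term constraints. *JMLR* 13.
- Mardia, K.V., Jupp, P.E., 2000. *Directional Statistics*. Wiley.
- Montenegro, A., Cesani, L., Mussi, M., Papini, M., Metelli, A.M., 2025. Learning deterministic policies with policy gradients in constrained Markov decision processes. arXiv:2506.05953.
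- Peng, B., Rubinstein, A., 2024. Fast swap regret minimization and applications to approximate correlated equilibria. STOC. arXiv:2310.19647.
- Schilling, R.L., Song, R., Vondraček, Z., 2012. *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter.
- Soleymani, A., Farina, G., Jaillet, P., 2026. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466.
- Stoltz, G., Lugosi, G., 2007. Learning correlated equilibria in games with compact sets of strategies. *Games and Economic Behavior* 59.
- Zames, G., Falb, P.L., 1968. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control* 6.
- Zhang, B.H., Anagnostides, I., et al., 2025. Learning and computation of Φ-equilibria at the frontier of tractability. EC.
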